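# Convex Bellman-Complete Classes Need Only Single-Policy Coverage When Decisions Are Made for a Cohort

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitted Q-iteration succeeds when its function class has small inherent Bellman error $\varepsilon$ and the data cover every policy. If the data cover only one good policy, this assumption is insufficient for general classes. For linear classes it suffices, but at an unavoidable cost of $\sqrt\varepsilon$. We show that both obstacles disappear for every *convex* class when the learned controller runs on a *cohort*: $m$ independent copies of the MDP that play one episode side by side. Our algorithm competes with every covered policy, loses only linearly in $\varepsilon$, and accesses the class only through least-squares regression. It needs no policy class, density-ratio class, action gap or rank condition.

The same method learns an ordinary Markov policy from offline data and polynomially many reward-free episodes. For convex classes, this removes the low-rank assumption from hybrid reinforcement learning. Two lower bounds show that both ingredients are needed. Without the cohort, convex classes require exponentially many samples. Without convexity, so does learning with full online access.

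## 1 Introduction

In *offline reinforcement learning* (RL), a learner must decide how to act in a Markov decision process (MDP) using a fixed set of recorded transitions. The basic method is fitted Q-iteration, which repeatedly regresses a Bellman backup onto a function class. Its analysis [MS08, CJ19] needs two assumptions. The class must have small *inherent Bellman error* $\varepsilon$, meaning that it is closed under the Bellman optimality operator up to error $\varepsilon$. The data must also cover every policy. The case $\varepsilon=0$ is called *Bellman completeness*.

Real datasets rarely cover every policy, so much of the theory aims for *single-policy coverage*: the learner should match any policy that the data happen to cover. Pessimistic actor-critic methods achieve this [XCJ+21, ZWB21, CXJA22]. However, they replace the first assumption by closure under the backups of a whole family of policies.

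**Inherent Bellman error under partial coverage.** Two results describe what happens if the original assumption is kept. Golowich and Moitra [GM24] showed that it suffices for linear classes, with loss of order $\sqrt\varepsilon$. They also proved that the square root is necessary, although online algorithms lose only order $\varepsilon$. Liu, Snyder and Wei [LSW26] showed that for general classes it does not suffice, even with four functions and $\varepsilon=0$.

Many classes of interest lie between these cases because they are convex. Examples include kernel balls, $\ell_1$ balls, and norm-bounded networks of unrestricted width. The properties that dynamic programming is classically shown to preserve, such as monotonicity and concavity, also define convex classes [SM02]. This leads to our question: *for convex classes, can the guarantee of fitted Q-iteration be obtained under single-policy coverage?*

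The answer depends on how the learned controller is used. Often it treats many patients, or manages many inventories, at once. We model this by $m$ independent copies of the MDP that each play a single episode, in lockstep. The controller sees all $m$ current states before choosing actions. This gives it no opportunity to explore: when it acts at step $h$, the cohort has produced no transition or reward from step $h$ or later.

### 1.1 Main results

Suppose that the class has Rademacher complexity at most $R/\sqrt k$ on $k$ points and that there are $n$ samples per step. Let $H$ be the horizon. Let $C^\pi$ be the largest $L_2$ norm, over steps, of the density ratio between policy $\pi$ and the data.

**Theorem 1.1** (Informal version of Theorem 4.1). *For every convex class and every $\lambda\ge1$, an offline algorithm outputs a controller whose suboptimality on a cohort of size $m$, against every policy with $C^\pi\le\lambda$, is*
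$$\tilde O\left(H\lambda\Big(\varepsilon+\frac{\sqrt R}{n^{1/4}}\Big)+\frac{HR}{\sqrt m}\right).$$
*The algorithm and the controller use polynomially many least-squares regressions.*

The rate $n^{-1/4}$ is the usual regression rate when only a Rademacher bound is assumed. For linear classes, a variant attains rate $n^{-1/2}$ under the mean-feature coverage of [GM24], again with linear dependence on $\varepsilon$ (Corollary 4.6).

If episodes must be played one at a time, earlier episodes can stand in for the cohort.

**Theorem 1.2** (Informal version of Theorems 5.1 and 5.2). *An ordinary Markov policy with the same guarantee can be learned from the data and $Hm^2$ reward-free episodes. If the class is online learnable, one can instead play $K$ episodes, never observe a reward, and incur regret $O(\lambda RH^2\sqrt K)$ beyond $K$ times the offline error.*

Neither the cohort nor convexity can be dropped.

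**Theorem 1.3** (Informal version of Theorems 6.1 and 6.2). *The following hold with two actions, $\varepsilon=0$, and constant coverage of an optimal policy.*

1. *For some convex classes with $R=O(1)$, constant accuracy on a cohort of size $m$ requires $n\ge\frac12e^{\Omega(H/m)}$.*
2. *For some nonconvex classes of size $2^{O(H)}$, constant accuracy requires $2^{\Omega(H)}$ samples or online episodes.*

The table summarizes the resulting picture under single-policy coverage.

| Class | One copy, no interaction | Cohort or interaction |
|---|---|---|
| Linear | loss $\sqrt\varepsilon$, tight [GM24] | loss $\varepsilon$ |
| Convex | exponentially many samples (Theorem 6.1) | **polynomially many samples, loss $\varepsilon$** (Theorems 4.1, 5.1) |
| General | not learnable [LSW26] | exponentially many samples (Theorem 6.2) |

**Relation to prior work.** Previous nonlinear guarantees that approximate only optimal values add an action gap, regularization or curvature [CJ22, UKLS23, LSW26]. When interaction is allowed, the closest result is Hy-Q [SZS+23]. It assumes Bellman completeness and single-policy coverage, and in addition low bilinear rank. To our knowledge, Theorem 1.2 is the first guarantee in that setting with no structural condition on the MDP. Theorem 1.3 shows that nonconvex classes do need some further condition. Appendix A has more comparisons.

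### 1.2 Overview of techniques

**Proof idea of the upper bound.** We never evaluate a policy. The offline phase outputs a *target*: one measure $\nu_h$ on state-action pairs for each step. The controller then tries to score at least as well as $\nu_h$ on every function in the class.

Two facts make this possible. Completeness carries such a comparison across a transition, but only in a weak form: *for each* function there is a choice of next actions that scores well. Convexity lets us apply the minimax theorem and obtain *one* choice that scores well for all functions. Neither step multiplies the error. The minimax choice depends on the current state distribution, and the cohort supplies a sample of that distribution.

To find the target, we reweight the data in a game against the function class. The weights are positive parts of regression residuals. Nonnegative weights keep the game convex, and their special form prevents them from fitting noise.

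**Proof idea of the lower bounds.** In the first construction, the controller must cancel the bias of a coin at every step. A small cohort cannot detect the sign of the bias, so an exponentially small cost grows at a constant rate. In the second, leaving the covered path is invisible to every function in the class, although averages of these functions would expose it.

**Organization of the paper.** Section 2 gives the setting. Section 3 shows how to follow a target, and Section 4 shows how to learn one. Section 5 treats sequential episodes. Section 6 proves the lower bounds.

## 2 Preliminaries

The MDP has countable state sets $\mathcal X_1=\{x_1\},\mathcal X_2,\dots,\mathcal X_H$, an action set $\mathcal A$ of finite size $A$, and transition kernels $P_h$. Rewards may be random, with means $r_h(x,a)$. Each reward, and the total reward of an episode, lies in $[-1,1]$. For a possibly history-dependent policy $\pi$, let $J(\pi)$ be its expected return and $d_h^\pi$ the law of $(x_h,a_h)$.

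We write $q(f)$ for the integral of $f$ against a measure $q$. A *rule* is a map $\pi_h:\mathcal X_h\to\Delta(\mathcal A)$. Applying it to a state law $p$ gives the state-action law $p\otimes\pi_h$. The next-state law under $q$ is $qP_h$.

### 2.1 Inherent Bellman error

Let $V_f(x)=\max_af(x,a)$, and let $\pi_f$ be the greedy rule with fixed tie-breaking. The Bellman operator is $\mathcal T_hg=r_h+P_hV_g$. The learner is given classes $\mathcal F_h$ of functions $\mathcal X_h\times\mathcal A\to[-1,1]$. Step $H+1$ has one dummy state, and $\mathcal F_{H+1}=\{0\}$.

**Assumption 2.1** (Convexity and low inherent Bellman error). Each $\mathcal F_h$ is convex and closed under pointwise limits, hence compact. For every $g\in\mathcal F_{h+1}$ there is a function $\bar{\mathcal T}_hg\in\mathcal F_h$ with $\|\bar{\mathcal T}_hg-\mathcal T_hg\|_\infty\le\varepsilon$.

For a class $\mathcal G$ and independent uniform signs $\sigma_i$, define
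$$\mathfrak R_k(\mathcal G)=\sup_{z_1,\dots,z_k}\mathbb E\sup_{g\in\mathcal G}\Big|\frac1k\sum_{i=1}^k\sigma_ig(z_i)\Big|.$$

**Assumption 2.2** (Complexity). For a known $R\ge1$ and all $h,k$, both $\mathcal F_h$ and $\{V_f:f\in\mathcal F_h\}$ have $\mathfrak R_k\le R/\sqrt k$.

By vector contraction [Mau16], the bound for $\mathcal F_h$ implies the other at the cost of a factor $O(\sqrt A)$.

A *regression oracle* takes a finite list of triples $(x,a,y)$ and deterministically returns a minimizer over $\mathcal F_h$ of $\sum(f(x,a)-y)^2$.

**Remark 2.3** (Wide classes need not be convex). Suppose that each class consists of the averages of $k$ functions from an arbitrary base class, and has inherent Bellman error $\varepsilon$. Then the closed convex hulls have inherent Bellman error at most $\varepsilon+\sqrt{2\log A/k}$.

To see this, let $g$ be a finite convex combination of base functions, and let $g'$ average $k$ independent draws from it. Jensen's inequality and the sub-Gaussian maximal inequality give $0\le\mathbb EV_{g'}(x)-V_g(x)\le\sqrt{2\log A/k}$ for every $x$. So $\mathbb E\,\bar{\mathcal T}_hg'$ is the required approximation of $\mathcal T_hg$. Compactness and dominated convergence extend this to the closure.

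### 2.2 The offline learning problem

**Assumption 2.4** (Data). For each $h$ there are $n$ i.i.d. tuples $(x,a,r,x')$. Here $(x,a)$ has an unknown law $\mu_h$, and $(r,x')$ is generated by the MDP. Dependence between different steps is arbitrary.

We write $\hat{\mathbb E}_h$ for the sample average at step $h$, and $\|u\|_h=(\hat{\mathbb E}_hu^2)^{1/2}$. The *coverage parameter* is
$$C^\pi=\max_h\|d_h^\pi/\mu_h\|_{L_2(\mu_h)},$$
which is infinite if some density does not exist.

**Definition 2.5** (Cohort). A cohort of size $m$ consists of $m$ copies of the MDP, all started at $x_1$. At each step a *controller* chooses one action per copy, using anything observed so far. The copies then move independently. The *value* of the controller is the expected return, averaged over the copies.

Our controller uses only a copy's own state and the empirical distribution of the current states. By symmetry, its guarantee holds for every individual copy.

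## 3 Convex classes: structural properties

Assumptions 2.1 and 2.2 are in force throughout Sections 3–5. For a sequence $\nu=(\nu_1,\dots,\nu_H)$ of finite nonnegative measures on state-action pairs, define
$$L(\nu)=\inf_{f_1\in\mathcal F_1,\dots,f_H\in\mathcal F_H}\Big\{V_{f_1}(x_1)+\sum_{h=1}^H\nu_h\big(\bar{\mathcal T}_hf_{h+1}-f_h\big)\Big\}.\tag{1}$$
We call $\nu$ a *target* if each $\nu_h$ has finite support. A target need not be the occupancy of any policy.

Since $V_f(x)\ge f(x,a)$, telescoping gives, for all policies $\pi$ and all $f_1,\dots,f_H$,
$$V_{f_1}(x_1)+\sum_{h=1}^Hd_h^\pi(\mathcal T_hf_{h+1}-f_h)\ge J(\pi).\tag{2}$$
In particular, $L(d^\pi)\ge J(\pi)-H\varepsilon$. We now prove a converse: the value $L(\nu)$ of any target can nearly be attained.

Fix a target and set $\nu_{H+1}=0$. For a state law $p$ and a state-action law $q$, define
$$S_h(p)=\min_{f\in\mathcal F_h}\{p(V_f)-\nu_h(f)\},\qquad M_h(q)=\min_{f\in\mathcal F_h}\{q(f)-\nu_h(f)\}.$$
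Also let
$$\ell_h=\inf_{g\in\mathcal F_{h+1}}\{\nu_h(\bar{\mathcal T}_hg)-\nu_{h+1}(g)\}.$$
The infimum in (1) separates over the $f_h$, so
$$L(\nu)=S_1(\delta_{x_1})+\sum_{h=1}^H\ell_h,\qquad S_{H+1}=0.\tag{3}$$

**Lemma 3.1** (Transitions). *For every state-action law $q$ at step $h$,*
$$q(r_h)+S_{h+1}(qP_h)\ge M_h(q)+\ell_h-\varepsilon.$$

*Proof.* For any $g\in\mathcal F_{h+1}$,
$$q(r_h)+(qP_h)(V_g)=q(\mathcal T_hg)\ge q(\bar{\mathcal T}_hg)-\varepsilon\ge M_h(q)+\nu_h(\bar{\mathcal T}_hg)-\varepsilon.$$
Subtract $\nu_{h+1}(g)$ and take the infimum over $g$. ∎

The next procedure computes the minimax rule.

> **Algorithm 1: $\mathsf{Match}_h(p)$**, for a finitely supported state law $p$ and tolerance $\tau$.
>
> 1. Let $Z=(\operatorname{supp}p\times\mathcal A)\cup\operatorname{supp}\nu_h$ and $T=\lceil4|Z|(1+\nu_h(1))^2/\tau^2\rceil$.
> 2. Run $T$ rounds of projected online gradient descent on the restriction of $\mathcal F_h$ to $Z$. At iterate $f^t$, use the linear loss $f\mapsto(p\otimes\pi_{f^t})(f)-\nu_h(f)$.
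> 3. Return the rule $\frac1T\sum_t\pi_{f^t}$.

Each Euclidean projection in $\mathbb R^Z$ is one call to the regression oracle.

**Lemma 3.2** (Actions). *The rule $\pi_h=\mathsf{Match}_h(p)$ satisfies $M_h(p\otimes\pi_h)\ge S_h(p)-\tau$.*

*Proof.* The restriction of $\mathcal F_h$ is compact and convex, with diameter at most $2\sqrt{|Z|}$. The gradients have norm at most $1+\nu_h(1)$. By Lemma B.1, the average regret is at most $\tau$.

The loss incurred in round $t$ is $p(V_{f^t})-\nu_h(f^t)\ge S_h(p)$. The least average loss of a fixed function is exactly $M_h(p\otimes\pi_h)$. ∎

Our controller works as follows. At step $h$, it forms the empirical law $\hat p_h$ of the $m$ states and computes $\pi_h=\mathsf{Match}_h(\hat p_h)$ with $\tau=R/\sqrt m$. Each copy then draws its action independently from $\pi_h$.

**Theorem 3.3** (Following a target). *For every target $\nu$, this controller has value at least*
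$$L(\nu)-H\varepsilon-3HR/\sqrt m.$$

*Proof.* Let $q_h=\hat p_h\otimes\pi_h$. Given the states at step $h$, the $m$ next states are independent, and the average of their laws is $q_hP_h$. Symmetrization (Lemma B.2) gives
$$\mathbb E\sup_{g\in\mathcal F_{h+1}}\big|\hat p_{h+1}(V_g)-(q_hP_h)(V_g)\big|\le2R/\sqrt m.$$
Hence $\mathbb ES_{h+1}(\hat p_{h+1})\ge\mathbb ES_{h+1}(q_hP_h)-2R/\sqrt m$. By Lemmas 3.1 and 3.2,
$$\mathbb Eq_h(r_h)+\mathbb ES_{h+1}(\hat p_{h+1})\ge\mathbb ES_h(\hat p_h)+\ell_h-\varepsilon-3R/\sqrt m.$$
The value is $\sum_h\mathbb Eq_h(r_h)$. Sum over $h$ and use (3). ∎

Summing Lemma 3.1 along the true state laws of a policy gives a second statement, used in Section 5.

**Corollary 3.4.** *If a Markov policy $\pi$ has state laws $p_h$, then*
$$J(\pi)\ge L(\nu)-H\varepsilon-\sum_{h=1}^H\big[S_h(p_h)-M_h(p_h\otimes\pi_h)\big].$$

## 4 The offline algorithm

Fix $\delta\in(0,1)$. For a sufficiently large absolute constant $c$, let
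$$\alpha=c\left(\frac{R^2+\log(2H/\delta)}n\right)^{1/4}.$$

**Theorem 4.1.** *Suppose that Assumptions 2.1, 2.2 and 2.4 hold, and let $\lambda\ge1$. With probability at least $1-\delta$, Algorithm 2 returns a target $\nu$ such that, for every policy $\pi$ with $C^\pi\le\lambda$,*
$$L(\nu)\ge J(\pi)-H\lambda(9\alpha+5\varepsilon).\tag{4}$$
*On this event, for every $m$, the controller of Section 3 has value at least*
$$J(\pi)-H\lambda(9\alpha+6\varepsilon)-3HR/\sqrt m.$$
*The total number of oracle calls and arithmetic operations is $\operatorname{poly}(n,m,A,H,\lambda)$. Neither phase needs to know $\varepsilon$.*

### 4.1 Algorithm description

For $g\in\mathcal F_{h+1}$, give the sample $(x,a,r,x')$ the label $Y_g=r+V_g(x')$. Let $\hat{\mathcal T}_hg\in\mathcal F_h$ be the least-squares fit to these labels. For nonnegative weights $\omega=(\omega_1,\dots,\omega_H)$ on the data, define
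$$\Lambda(f,\omega)=V_{f_1}(x_1)+\sum_{h=1}^H\hat{\mathbb E}_h\big[\omega_h(Y_{f_{h+1}}-f_h)\big].$$
This function is convex in $f=(f_1,\dots,f_H)$ and affine in $\omega$. It depends on each $f_h$ only through its values on a set $Z_h$ of at most $n(A+1)$ pairs.

> **Algorithm 2: $\mathsf{Target}(\lambda,\alpha)$.**
>
> 1. Choose any $f^1\in\prod_h\mathcal F_h$. Let $T=\lceil36H^3\lambda^2n(A+1)/\alpha^2\rceil$.
> 2. For $t=1,\dots,T$:
>    - For every $h$, set $u_h^t=(\hat{\mathcal T}_hf^t_{h+1}-f_h^t)_+$ and $\omega_h^t=\lambda u_h^t/\max\{\|u_h^t\|_h,\alpha\}$.
>    - Obtain $f^{t+1}$ by one projected subgradient step on $\Lambda(\cdot,\omega^t)$ in $\prod_h\mathbb R^{Z_h}$, with the step size of Lemma B.1.
> 3. Let $\bar\omega=\frac1T\sum_t\omega^t$. Return the target defined by $\nu_h(f)=\hat{\mathbb E}_h[\bar\omega_hf]$.

Each iteration uses $2H$ regressions. Note that $\|\omega_h^t\|_h\le\lambda$, and so $\nu_h(1)\le\lambda$.

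### 4.2 Statistical analysis

Write $\xi_g=Y_g-\mathcal T_hg(x,a)$ for the label noise.

**Lemma 4.2.** *With probability at least $1-\delta$, for all $h$, all $f,f'\in\mathcal F_h$ and all $g\in\mathcal F_{h+1}$,*
$$\big|\hat{\mathbb E}_h[(f-f')_+\,\xi_g]\big|\le\alpha^2,\qquad\big|\hat{\mathbb E}_h[(f-f')_+^2]-\mu_h\big((f-f')_+^2\big)\big|\le\alpha^2.$$

*Proof.* By contraction, the class $\{(f-f')_+\}$ has $\mathfrak R_n\le4R/\sqrt n$. Jensen's inequality over next states gives $\mathfrak R_n(\{P_hV_g\})\le\mathfrak R_n(\{V_g\})$. Since $\xi_g=(r-r_h)+V_g(x')-P_hV_g$, the class $\{\xi_g\}$ also has $\mathfrak R_n\le4R/\sqrt n$.

All these functions are bounded by 4. By contraction and the identity $4uv=(u+v)^2-(u-v)^2$, their squares and products have $\mathfrak R_n=O(R/\sqrt n)$. Each product $(f-f')_+\xi_g$ has mean zero. Apply Lemma B.2(c) and a union bound over $h$. ∎

For the rest of the proof of Theorem 4.1, assume that this event holds.

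**Lemma 4.3.** *For all $h$, $t$ and $g\in\mathcal F_{h+1}$,*
$$\|\hat{\mathcal T}_hg-\bar{\mathcal T}_hg\|_h\le\varepsilon+2\alpha,\tag{5}$$
$$\big|\hat{\mathbb E}_h[\omega_h^t(Y_g-\bar{\mathcal T}_hg)]\big|\le\lambda(\alpha+\varepsilon).\tag{6}$$

*Proof.* Let $e=\hat{\mathcal T}_hg-\bar{\mathcal T}_hg$. The optimality condition for projection onto a convex set gives
$$\|e\|_h^2\le\hat{\mathbb E}_h[e(Y_g-\bar{\mathcal T}_hg)]\le\hat{\mathbb E}_h[e\,\xi_g]+\varepsilon\|e\|_h.\tag{7}$$
Applying Lemma 4.2 to $e_+$ and $(-e)_+$ gives $\hat{\mathbb E}_h[e\,\xi_g]\le2\alpha^2$. This proves (5).

The weight $\omega_h^t$ is a function of the form $(f-f')_+$ multiplied by a scalar at most $\lambda/\alpha$. Hence $|\hat{\mathbb E}_h[\omega_h^t\xi_g]|\le\lambda\alpha$. Replacing $\mathcal T_hg$ by $\bar{\mathcal T}_hg$ costs at most $\lambda\varepsilon$, which proves (6). ∎

### 4.3 Analysis of the game

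**Lemma 4.4.** *If $C^\pi\le\lambda$, then $\Lambda(f^t,\omega^t)\ge J(\pi)-H\lambda(7\alpha+4\varepsilon)$ for every $t$.*

*Proof.* Drop the superscript $t$, and let $v_h=(\bar{\mathcal T}_hf_{h+1}-f_h)_+$. By the definition of $\omega_h$,
$$\hat{\mathbb E}_h[\omega_h(\hat{\mathcal T}_hf_{h+1}-f_h)]=\frac{\lambda\|u_h\|_h^2}{\max\{\|u_h\|_h,\alpha\}}\ge\lambda(\|u_h\|_h-\alpha).$$
By (5) and (6), replacing $\hat{\mathcal T}_hf_{h+1}$ with $Y_{f_{h+1}}$ on the left costs at most $\lambda(3\alpha+2\varepsilon)$. By (5) and Lemma 4.2,
$$\|u_h\|_h\ge\|v_h\|_h-\varepsilon-2\alpha\ge\|v_h\|_{L_2(\mu_h)}-\varepsilon-3\alpha.$$
Finally, Cauchy–Schwarz gives
$$\lambda\|v_h\|_{L_2(\mu_h)}\ge d_h^\pi(v_h)\ge d_h^\pi(\mathcal T_hf_{h+1}-f_h)-\varepsilon.$$
Combining these bounds,
$$\hat{\mathbb E}_h[\omega_h(Y_{f_{h+1}}-f_h)]\ge d_h^\pi(\mathcal T_hf_{h+1}-f_h)-\lambda(7\alpha+4\varepsilon).$$
Sum over $h$ and apply (2). ∎

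*Proof of Theorem 4.1.* The feasible set has diameter at most $2\sqrt{Hn(A+1)}$. The subgradients have $\ell_1$ norm at most $1+2H\lambda\le3H\lambda$. By Lemma B.1 and the choice of $T$,
$$\min_f\Lambda(f,\bar\omega)\ge\frac1T\sum_t\Lambda(f^t,\omega^t)-\alpha.$$
Inequality (6) is preserved by averaging over $t$. Comparing $\Lambda$ with (1) therefore gives
$$L(\nu)\ge\min_f\Lambda(f,\bar\omega)-H\lambda(\alpha+\varepsilon).$$
Lemma 4.4 now yields (4), and Theorem 3.3 yields the bound on the value. The operation count follows from the values of $T$ in the two algorithms. ∎

### 4.4 Weaker coverage

If computation is not a concern, coverage is needed only as seen by the class. For $\beta\ge0$, define
$$\operatorname{pen}_h(q)=\sup\{q(f-f'):f,f'\in\mathcal F_h,\ \|f-f'\|_h\le\beta\}.$$

**Theorem 4.5.** *Suppose that $\|\hat{\mathcal T}_hg-\bar{\mathcal T}_hg\|_h\le\beta$ for all $h$ and $g$. From the data and $\beta$, one can construct a controller whose value is, for every policy $\pi$, at least*
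$$J(\pi)-2\sum_h\operatorname{pen}_h(d_h^\pi)-2H\varepsilon-4HR/\sqrt m.$$

*Proof.* Let $\hat L$ be (1) with $\hat{\mathcal T}_h$ in place of $\bar{\mathcal T}_h$. Then $|\hat L(\nu)-L(\nu)|\le\sum_h\operatorname{pen}_h(\nu_h)$.

Choose finitely supported probability measures $\nu_h$ that maximize $\hat L(\nu)-\sum_h\operatorname{pen}_h(\nu_h)$ to within $R/\sqrt m$. This objective is continuous in total variation, so its supremum is at least its value at $d^\pi$. Hence
$$L(\nu)\ge L(d^\pi)-2\sum_h\operatorname{pen}_h(d_h^\pi)-R/\sqrt m.$$
Apply (2) and Theorem 3.3. ∎

**Corollary 4.6** (Linear classes). *Let $\mathcal F_h$ be the functions bounded by 1 that are linear in features $\phi_h\in\mathbb R^d$. Let $\Sigma_h=n\hat{\mathbb E}_h[\phi_h\phi_h^\top]$, and let $\mathscr C^\pi=\sum_h\|d_h^\pi(\phi_h)\|_{n\Sigma_h^{-1}}$ be the coverage parameter of [GM24]. If $\varepsilon$ is known, then with probability $1-\delta$ the suboptimality against every $\pi$ is*
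$$O\left(\mathscr C^\pi\Big(\varepsilon+\sqrt{\frac{d\log(2nH/\delta)}n}\Big)+H\varepsilon+H\sqrt{\frac dm}\right).$$

*Proof.* Both classes in Assumption 2.2 have sup-norm $t$-covers of size $(3/t)^d$. Dudley's entropy bound gives $R=O(\sqrt d)$.

Condition on the sampled pairs at step $h$. Apply Hoeffding's inequality over a $1/2$-net of the unit sphere of the column space of the feature matrix, and over a $1/n$-cover of $\mathcal F_{h+1}$. This gives
$$\hat{\mathbb E}_h[e\,\xi_g]\le O\big(\sqrt{d\log(2nH/\delta)/n}\big)\,\|e\|_h$$
for all $h$, all linear $e$ and all $g$. By (7), we may take $\beta=\varepsilon+O(\sqrt{d\log(2nH/\delta)/n})$. Cauchy–Schwarz gives $\sum_h\operatorname{pen}_h(d_h^\pi)\le\beta\mathscr C^\pi$. ∎

This proof also covers a fixed design with independent outcomes, which is the setting of the $\sqrt\varepsilon$ lower bound in [GM24]. A cohort of size $d/\varepsilon^2$ therefore avoids that lower bound with the same dataset.

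## 5 One episode at a time

Throughout this section, $\nu$ is the output of Algorithm 2 and the event of Theorem 4.1 holds. We fix a policy $\pi$ with $C^\pi\le\lambda$ and write $\mathrm{err}=H\lambda(9\alpha+6\varepsilon)$. Expectations are over the online episodes.

### 5.1 Learning a Markov policy

**Theorem 5.1.** *For every $m\ge2$, there is an algorithm that plays at most $Hm^2$ episodes in $H$ batches, observes no rewards, and returns a Markov policy $\hat\pi$ with*
$$\mathbb EJ(\hat\pi)\ge J(\pi)-\mathrm{err}-5HR/\sqrt m.$$
*Sampling an action from $\hat\pi$ takes one call to Algorithm 1.*

*Proof.* We construct the rules in order. Condition on $\hat\pi_1,\dots,\hat\pi_{h-1}$, and let $p$ be the resulting state law at step $h$. By playing these rules, collect $m$ independent blocks $B_1,\dots,B_m$, each of $m-1$ states drawn from $p$.

For a block $B$, define a rule $\pi_B$ as follows. At state $x$, run $\mathsf{Match}_h$ with $\tau=R/\sqrt m$ on the empirical law of $B$ together with $x$. Use the action distribution that it assigns to $x$. Set $\hat\pi_h=\frac1m\sum_j\pi_{B_j}$.

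Let $\bar q=\mathbb E[p\otimes\pi_B]$, and let $\hat p$ be the empirical law of $m$ draws from $p$. By exchangeability, $\bar q=\mathbb E[\hat p\otimes\mathsf{Match}_h(\hat p)]$. Concavity of $M_h$, Lemma 3.2 and symmetrization give
$$M_h(\bar q)\ge\mathbb ES_h(\hat p)-R/\sqrt m\ge S_h(p)-3R/\sqrt m.$$
For the analysis, draw $z_j\sim p\otimes\pi_{B_j}$ independently. Unconditionally, the $z_j$ are i.i.d. with law $\bar q$. By Jensen's inequality,
$$\mathbb E\sup_f|(p\otimes\hat\pi_h)(f)-\bar q(f)|\le\mathbb E\sup_f\Big|\frac1m\sum_jf(z_j)-\bar q(f)\Big|\le\frac{2R}{\sqrt m}.$$
Thus $\mathbb EM_h(p\otimes\hat\pi_h)\ge S_h(p)-5R/\sqrt m$. Apply Corollary 3.4 and (4). ∎

The offline data are essential here. On a binary tree, the classes $\{f\ge0:\sum_{x,a}f(x,a)\le1\}$ are convex and have $R=O(1)$. They are complete when a single leaf is rewarded, yet finding that leaf online takes $2^{\Omega(H)}$ episodes.

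### 5.2 Regret

Call $\mathcal F_h$ *online learnable* if, for each $k$, a deterministic algorithm has the following property. In round $t$ it chooses $f^t\in\mathcal F_h$ and then receives a signed measure $\zeta^t$ of total mass $|\zeta^t|\le1$. It guarantees
$$\sum_{t=1}^k\zeta^t(f^t)-\min_{f\in\mathcal F_h}\sum_{t=1}^k\zeta^t(f)\le R\sqrt k.$$
Gradient descent gives this for kernel balls, and exponential weights gives it for convex hulls of finite classes.

**Theorem 5.2.** *If every $\mathcal F_h$ is online learnable, an algorithm that observes no rewards has expected regret against $\pi$, over $K$ episodes, of at most*
$$K\cdot\mathrm{err}+36\lambda RH^2\sqrt K.$$

*Proof.* Let $\rho=4\lambda R$.

**Fitting one rule.** Given independent states $x^1,\dots,x^k\sim p$, let $\hat q^t$ be the point mass at $(x^t,\pi_{f^t}(x^t))$. Feed the online learner $(\hat q^t-\nu_h)/(1+\lambda)$, and return $\pi_h=\frac1k\sum_t\pi_{f^t}$. Since $f^t$ is independent of $x^t$, we have $\mathbb E(\hat q^t-\nu_h)(f^t)\ge S_h(p)$. Therefore
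$$\mathbb E\min_f\frac1k\sum_t(\hat q^t-\nu_h)(f)\ge S_h(p)-(1+\lambda)R/\sqrt k.$$
Let $q^t=p\otimes\pi_{f^t}$. For the analysis, feed a second copy of the learner the measures $(q^t-\hat q^t)/2$. These have conditional mean zero, so its expected loss is zero. Hence
$$\mathbb E\min_f\frac1k\sum_t(q^t-\hat q^t)(f)\ge-2R/\sqrt k.$$
Adding the two bounds gives
$$\mathbb EM_h(p\otimes\pi_h)\ge S_h(p)-\rho/\sqrt k.\tag{8}$$

**The schedule.** While collecting states at step $h$, we must also act well at later steps. We do so by first completing the policy at a coarser accuracy.

> **Algorithm 3: $\mathsf{Extend}(\pi_{<h},s)$.**
>
> 1. If $s\le1$, return an arbitrary completion of $\pi_{<h}$.
> 2. For $j=h,\dots,H$:
>    - Compute $\pi'=\mathsf{Extend}(\pi_{<j},s/(2H))$.
>    - Play $\pi'$ for $\lceil s^2\rceil$ episodes, and fit $\pi_j$ to their states at step $j$.
> 3. Return $(\pi_1,\dots,\pi_H)$.

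Call this with the empty prefix and $s_0=\sqrt K/H$, and play its output thereafter. Stop after $K$ episodes in total.

Let $v=\min\{1,L(\nu)-H\varepsilon\}$, so $v\ge J(\pi)-\mathrm{err}$. Any call with parameter $s$ returns a policy of expected value at least $v-H\rho/s$. For $s\le1$ this holds because $\rho\ge4$. For $s>1$, every rule of the returned policy, including those in its prefix, was fitted to at least $s^2$ fresh states generated by the rules preceding it. So (8) and Corollary 3.4 apply.

The schedule is deterministic. Let $W(s)$ be the largest possible sum of these per-episode deficit bounds over the episodes played within one call. Then $W(s)=0$ for $s\le1$, and otherwise
$$W(s)\le H\,W\Big(\frac s{2H}\Big)+H\cdot2s^2\cdot\frac{2H^2\rho}s.$$
Induction gives $W(s)\le8H^3\rho s$. The expected regret against $v$ is therefore at most $8H^3\rho s_0+KH\rho/s_0=9\rho H^2\sqrt K$. ∎

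## 6 Lower bounds

### 6.1 The cohort is necessary

**Theorem 6.1.** *Let $m\ge1$ and $H\ge4$. There are classes $\mathcal F_h$ and a finite family of two-action MDPs that satisfy Assumptions 2.1 and 2.2 with $\varepsilon=0$ and $R=O(1)$, with the following property. Suppose that the data come from an optimal policy and that*
$$n\le\tfrac12\exp\Big(\frac{H-3}{288m}\Big).$$
*Then every algorithm that outputs a controller for a cohort of size $m$ has expected suboptimality at least $1/44$ on some MDP in the family.*

*Proof.* Set
$$\eta=\frac1{3\sqrt m},\quad\gamma=\frac\eta{16},\quad\kappa=\frac{\gamma\eta}4=\frac1{576m},\quad z_0=(1-\kappa)^{H-3},\quad N=\lceil z_0^{-2}\rceil.$$
The hypothesis implies $n\le N/2$.

**Transitions and rewards.** Actions are $\pm1$. An MDP is indexed by a map $e:[N]\to\{\pm1\}$ and signs $s_3,\dots,s_{H-1}$.

- From $x_1$, both actions lead to a uniformly random context $j\in[N]$.
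- At context $j$, action $e(j)$ sets a cost variable $z$ to 0. The other action sets it to $z_0$.
- At step $3\le h<H$, the state is $(z,b)$. If $z>0$, then $b\in\{\pm1\}$ is a fresh coin with mean $s_h\eta$. If $z=0$, then $b=1$. Action $a$ changes the cost to $z_{s_h}$, where
$$z_\pm=\min\{1,\ z(1\pm\gamma(b+\eta a))\}.$$
- At step $H$, the state is $z$ and the reward is $1-z$. All other rewards are zero.

The policy that plays $e(j)$ at step 2 and $+1$ elsewhere has value 1 and is optimal. It generates the data, so its coverage parameter is 1.

**The classes.** Let $\Psi$ be the set of nondecreasing functions on $[0,1]$ with $0\le\psi(z)\le z$. Let $\mathcal F_1$ and $\mathcal F_2$ contain all functions with values in $[1-z_0,1]$. Let $\mathcal F_H=\{1-z\}$. For $3\le h<H$, let
$$\mathcal F_h=\{1-\theta\psi_+(z_+)-(1-\theta)\psi_-(z_-):\ \theta\in[0,1],\ \psi_\pm\in\Psi\}.$$
This is the convex hull of two compact convex sets, so it is compact and convex.

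**Verifying completeness.** Take $g\in\mathcal F_h$ with $3\le h<H$. Its expected value at cost $z$ is $1-\psi_g(z)$, where
$$\psi_g(z)=\mathbb E_b\min_a\big[\theta\psi_+(z_+)+(1-\theta)\psi_-(z_-)\big]$$
and $\mathbb Eb=s_h\eta$. The formula is also correct at $z=0$, where it vanishes. The function $\psi_g$ is nonnegative and nondecreasing. Choosing $a=-s_h$ gives
$$\psi_g(z)\le z\,\mathbb E_b[1+(2\theta-1)\gamma(b-\eta s_h)]=z.$$
So $\psi_g\in\Psi$. For $h=H$, the same holds with $\psi_g(z)=z$.

For $h\ge4$, the backup of $g$ is $1-\psi_g(z_{s_{h-1}})\in\mathcal F_{h-1}$. Backups into steps 1 and 2 take values in $[1-z_0,1]$, and $\mathcal T_H0\in\mathcal F_H$. Thus $\varepsilon=0$.

**Verifying complexity.** Sort any $k$ real arguments $t_i$. For $\psi\in\Psi$, the quantity $|\sum_i\sigma_i\psi(t_i)|$ is at most the largest absolute suffix sum of the signs. By Doob's inequality, this has expectation at most $2\sqrt k$. So $\mathfrak R_k(\mathcal F_h)\le3/\sqrt k$ for $h\ge3$.

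For $h\le2$, Cauchy–Schwarz gives $\mathfrak R_k(\mathcal F_h)\le(1+z_0\sqrt{2N})/\sqrt k\le3/\sqrt k$. Since $A=2$, Assumption 2.2 holds with an absolute constant.

**Growth of the cost.** Draw $e$ and the signs uniformly at random. The data reveal $e$ on at most $N/2$ contexts and reveal nothing about the signs. Any fixed copy therefore has cost $z_0$ at step 3 with probability at least $1/4$. Condition on this event.

For $3\le h<H$, condition further on everything that happens before the coins of step $h$ are drawn. This includes the copy's current cost $z$. The sign $s_h$ is still uniform, and the controller sees at most $m$ coins that depend on it.

The KL divergence between coins of means $\eta$ and $-\eta$ is at most $3\eta^2$. By Pinsker's inequality, the copy's action satisfies $|\mathbb E[s_ha]|\le\sqrt{3m\eta^2/2}\le1/2$. Let $y=s_h\gamma(b+\eta a)$. Since $\mathbb E[s_hb]=\eta$ and $|y|\le4\gamma/3$,
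$$2\kappa\le\mathbb Ey\le8\kappa,\qquad\mathbb E\frac1{1+y}\le1-\mathbb Ey+2\mathbb Ey^2\le1-\kappa.$$

Let $U(z)=z+1/z-2$. Its minimum is at 1, so truncating the cost at 1 cannot increase it. Using $z\le1$ and $U(z)\le1/z$, the next cost $z'$ satisfies
$$\mathbb EU(z')\le U(z)+8\kappa z-\kappa/z\le(1-\kappa)U(z)+8\kappa.$$
After $H-3$ steps, $\mathbb EU(z)\le(1-\kappa)^{H-3}/z_0+8=9$. Hence $\mathbb E[1/z]\le11$, and Jensen's inequality gives $\mathbb Ez\ge1/11$.

Every copy thus loses at least $1/44$ on average over the family. Some MDP in the family attains at least this loss. ∎

For polynomial $n$ and constant accuracy, a cohort of size $\Omega(H/\log H)$ is therefore necessary. When $R$ is constant, size $O(H^2)$ suffices by Theorem 4.1. We do not know the exact exponent.

### 6.2 Convexity is necessary

**Theorem 6.2.** *Let $H=2k+1$. There are classes with $|\mathcal F_h|\le2^k$ and a family of two-action MDPs for which they are Bellman complete. There are also data laws under which every optimal policy has $C^\pi\le2$. The optimal value is at least $1/2$, and the following holds.*

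*Suppose that an algorithm receives $n$ samples per step and plays $K$ episodes, interleaved in any order, observing all states and rewards. If $n,K\le2^k/(100k)$, then on some MDP in the family, the probability that any episode earns a nonzero reward is at most $1/20$.*

The statement covers cohorts. It also covers a learned policy, by counting its execution as one more episode.

*Proof.* **Transitions and rewards.** Actions are 0 and 1. Fix strings $u,w\in\{0,1\}^k$ and a large integer $N$. At steps $2,\dots,k+1$, a latent state is a pair in $\{\text{good},\text{bad}\}\times[N]$. The learner sees only its label under an unknown bijection onto $[2N]$, with one bijection per step. The state $x_1$ is good.

At step $h\le k$, the next state is good exactly when the current state is good and the action is $u_h$. Its index in $[N]$ is fresh and uniform. At every state of step $h\le k$, action $u_h$ also pays $1/(2k)$ with probability $2^{-k}$. Let $\Delta$ be the mean of this payment.

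From step $k+1$, good states move to an absorbing safe state. Bad states move to the root of a binary tree that records the last $k$ actions of the episode. The final reward is $1/2$ in the safe state or if those actions spell $w$. All other rewards are zero.

**The classes.** The optimal action values are
$$Q_h^\star(x,a)=\tfrac12+(k-h)\Delta+\Delta\mathbf 1\{a=u_h\}\quad(h\le k),\qquad Q^\star_{k+1}=\tfrac12.$$
At later steps, the value is $1/2$ at the safe state and on prefixes of $w$, and 0 elsewhere. These functions do not depend on the bijections. Let $\mathcal F_h$ contain them for all $u,w$.

For $h\le k+1$, all members of $\mathcal F_{h+1}$ have the same constant state value, so their backup is $Q_h^\star$. For $k+1<h<H$, the function indexed by $w'$ backs up to the function indexed by $w'$. Also $r_H\in\mathcal F_H$. The classes are therefore complete.

**Coverage.** Let $\mu_h$ be uniform on all pairs for $h\le k+1$. At later steps, let it be uniform on the two actions at the safe state. Sample different steps independently. Every optimal policy plays $u$ and reaches the safe state. Its density ratios are at most 4, so $C^\pi\le2$.

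**Controlling the algorithm.** Draw $u$, $w$ and the bijections uniformly. Draw in advance all indices in $[N]$, and all coins that decide whether a small payment would be made, for both the data and the episodes. Let $E$ be the event that no two indices at the same step coincide and no such coin succeeds. This event is independent of $u$, $w$ and the bijections. For large enough $N$,
$$\Pr(E^c)\le\tfrac1{100}+k(n+K)2^{-k}\le\tfrac3{100}.$$

On $E$, reveal the bijections lazily. Each newly seen label is uniform among the unused labels, whether the state is good or bad. The offline samples at step $k+1$ lead to the safe state or the root according to independent fair bits. So the data are independent of $(u,w)$.

Now consider a null experiment with the same data and labels, in which every episode enters the tree and earns nothing. On $E$, the real experiment agrees with it until some episode plays $u$ in its first $k$ steps or $w$ in its last $k$ steps. In the null experiment, all actions are independent of $(u,w)$. This event therefore has probability at most $2K2^{-k}\le2/100$.

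The total probability of a nonzero reward is at most $1/20$. Averaging gives a fixed MDP with the same bound. ∎

## Appendix A. Detailed comparison to related work

**Actor-critic methods.** The methods of [XCJ+21, ZWB21, CXJA22] evaluate each iterate pessimistically, so they need closure under its backup. Golowich and Moitra [GM24] derive such closure for linear classes by differentiating the optimality operator, which is the source of their $\sqrt\varepsilon$. Their lower bound uses next-state laws that nearly agree on every greedy value but call for different actions. That construction is what suggested letting the controller see the state law. Theorem 6.1 shows that their polynomial guarantee for a single copy cannot extend to all convex classes.

**Linear programs and reweighting.** The functional $L$ is the Lagrangian dual function of an approximate linear program in action-value form; see [dFVR03] and the relaxed occupancy constraints of [NPB20]. Offline methods of this type usually assume a class that realizes a density ratio [ZHH+22, CJ22]. We build the weights from the value class, and they need not approximate any true ratio. Li and Jiang [LJ26] use reweighting and moment matching to evaluate a given policy.

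**Imitation learning.** Matching expectations through a zero-sum game goes back to [AN04, SS07], and training one step at a time goes back to [RB10]. The closest algorithm to Section 5.1 is FAIL [SVBB19]. It assumes that the expert lies in a policy class and that the discriminators are nearly closed under the expert's backup. Lemmas 3.1 and 3.2 replace these conditions by convexity and closure under the optimality operator.

**Lower bounds.** The hidden partitions in Theorem 6.2 follow [FKSX22, LSW26]. The idea of a branch whose value depends on an unknown action also comes from [LSW26]. We lengthen both parts of their construction so that it withstands online interaction.

## Appendix B. Useful lemmas

**Lemma B.1** (Online gradient descent [Zin03]). *Consider $T$ convex losses on a compact convex set of Euclidean diameter at most $D$, with subgradients of norm at most $G$. Projected subgradient descent with step size $D/(G\sqrt T)$ has regret at most $DG\sqrt T$. The losses may depend on the current iterate.*

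**Lemma B.2** (Rademacher averages [LT91, BM02]). *Let $z_1,\dots,z_k$ be independent, not necessarily identically distributed. Let*
$$D=\sup_{g\in\mathcal G}\Big|\frac1k\sum_i\big(g(z_i)-\mathbb Eg(z_i)\big)\Big|.$$

- *(a) $\mathbb ED\le2\mathfrak R_k(\mathcal G)$.*
- *(b) If $\varphi$ is $b$-Lipschitz and $\varphi(0)=0$, then $\mathfrak R_k(\varphi\circ\mathcal G)\le2b\,\mathfrak R_k(\mathcal G)$.*
- *(c) If all $|g|\le b$, then $D\le2\mathfrak R_k(\mathcal G)+b\sqrt{2\log(1/\delta)/k}$ with probability at least $1-\delta$.*

## References

- [AN04] P. Abbeel, A. Ng. Apprenticeship learning via inverse reinforcement learning. ICML, 2004.
- [BM02] P. Bartlett, S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. JMLR, 2002.
- [CJ19] J. Chen, N. Jiang. Information-theoretic considerations in batch reinforcement learning. ICML, 2019.
- [CJ22] J. Chen, N. Jiang. Offline reinforcement learning under value and density-ratio realizability: the power of gaps. arXiv:2203.13935.
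- [CXJA22] C.-A. Cheng, T. Xie, N. Jiang, A. Agarwal. Adversarially trained actor critic for offline reinforcement learning. ICML, 2022.
- [dFVR03] D. de Farias, B. Van Roy. The linear programming approach to approximate dynamic programming. Operations Research, 2003.
- [FKSX22] D. Foster, A. Krishnamurthy, D. Simchi-Levi, Y. Xu. Offline reinforcement learning: fundamental barriers for value function approximation. arXiv:2111.10919.
- [GM24] N. Golowich, A. Moitra. The role of inherent Bellman error in offline reinforcement learning with linear function approximation. arXiv:2406.11686.
- [LJ26] X. Li, N. Jiang. Q-MMR: off-policy evaluation via recursive reweighting and moment matching. arXiv:2605.06474.
- [LSW26] H. Liu, B. Snyder, C.-Y. Wei. On the complexity of offline reinforcement learning with Q\*-approximation and partial coverage. arXiv:2602.12107.
- [LT91] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
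- [Mau16] A. Maurer. A vector-contraction inequality for Rademacher complexities. ALT, 2016.
- [MS08] R. Munos, C. Szepesvári. Finite-time bounds for fitted value iteration. JMLR, 2008.
- [NPB20] G. Neu, C. Pike-Burke. A unifying view of optimism in episodic reinforcement learning. NeurIPS, 2020.
- [RB10] S. Ross, J. A. Bagnell. Efficient reductions for imitation learning. AISTATS, 2010.
- [SM02] J. Smith, K. McCardle. Structural properties of stochastic dynamic programs. Operations Research, 2002.
- [SS07] U. Syed, R. Schapire. A game-theoretic approach to apprenticeship learning. NeurIPS, 2007.
- [SVBB19] W. Sun, A. Vemula, B. Boots, J. A. Bagnell. Provably efficient imitation learning from observation alone. ICML, 2019.
- [SZS+23] Y. Song, Y. Zhou, A. Sekhari, J. A. Bagnell, A. Krishnamurthy, W. Sun. Hybrid RL: using both offline and online data can make RL efficient. ICLR, 2023.
- [UKLS23] M. Uehara, N. Kallus, J. Lee, W. Sun. Offline minimax soft-Q-learning under realizability and partial coverage. NeurIPS, 2023.
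- [XCJ+21] T. Xie, C.-A. Cheng, N. Jiang, P. Mineiro, A. Agarwal. Bellman-consistent pessimism for offline reinforcement learning. NeurIPS, 2021.
- [ZHH+22] W. Zhan, B. Huang, A. Huang, N. Jiang, J. Lee. Offline reinforcement learning with realizability and single-policy concentrability. arXiv:2202.04634.
- [Zin03] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.
- [ZWB21] A. Zanette, M. Wainwright, E. Brunskill. Provable benefits of actor-critic methods for offline reinforcement learning. NeurIPS, 2021.
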